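# Worst-Case Complexity of Feature Selection by the Spectral Gradient Algorithm for Matrix $\ell_{2,1}$-Norm Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many iterations the nonmonotone spectral gradient algorithm NSGL21 needs to find the nonzero rows of the solution of an $\ell_{2,1}$-norm regularized least squares problem with $n$ features and $t$ tasks. We consider nondegenerate problems whose Gram data are $L$-bit fractions and whose Gram matrices have spectra in a fixed interval inside the safeguards. The algorithm runs in exact arithmetic, with unit trial step and Armijo constant below $1/2$. Firstly, we prove that $O(n^3(2t)^nL)$ iterations suffice from bounded starting points. Secondly, for $n\ge2$, $t\ge4$ and large $L$, we construct problems and starting data that require $(t-3)^nL/20$ iterations. The worst case for fixed $n\ge2$ therefore has the exact order $t^nL$. From the zero matrix and with normalized designs, order $t^{n-3}L$ iterations can still be necessary for fixed $n\ge5$ and large $t$ and $L$. Two tasks already force exponential growth in $n$, whereas one task needs only $O(n^2L)$ iterations. Finally, we show that Gaussian noise in the responses makes the count logarithmic with high probability.

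## 1 Introduction

In multi-task learning, one looks for a small set of features that serves several regression problems at once [1, 2]. Let $A_j\in\mathbb R^{m_j\times n}$ and $b_j\in\mathbb R^{m_j}$ be the design and the response of the $j$-th task, and let $X=[x_1,\dots,x_t]$. The selected features are the nonzero rows of the solution of

$$\min_{X\in\mathbb R^{n\times t}}\ \Phi(X)=\frac12\sum_{j=1}^t\|A_jx_j-b_j\|_2^2+\mu\|X\|_{2,1},\tag{1}$$

where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows.

Xiao, Wang and Liu [1] proposed the algorithm NSGL21 for this problem. It combines row-wise shrinkage, the spectral coefficient of Barzilai and Borwein [3], and the nonmonotone line search of [4]. In their Table 1, it meets the stopping tolerance in 11 to 20 iterations for $5\le n\le25$ and $50\le t\le300$, so the number of tasks appears to be almost irrelevant. The purpose of Model (1), however, is to select features, and a damped step of NSGL21 does not set a discarded row to zero. Does the algorithm reach the correct set of rows, and is the time it takes also insensitive to $t$?

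Finite identification has been studied for other methods. Hare and Lewis [5] gave a general framework. Liang, Fadili and Peyré [6] bounded the identification time of forward–backward methods, and Dai and Robinson [7] treated inexact proximal gradient methods with group sparsity. For strongly convex problems with a separable regularizer, Nutini, Schmidt and Hare [8] obtained a bound logarithmic in the reciprocal of a nondegeneracy margin. Such bounds involve the unknown solution, and they do not say how the time depends on the size of the problem. The exponential examples of Mairal and Yu [9] concern the whole Lasso path rather than a single value of $\mu$. We know of no earlier matching bounds for Problem (1) in terms of $n$, $t$ and the bit length $L$.

We work with the well-conditioned, nondegenerate problems described in Assumption 1 below. The first contribution is an upper bound of $O(n^3(2t)^nL)$ iterations. It uses the fact that a rejected unit step forces the spectral coefficient to grow, together with the height inequality of Martínez and Sombra [10]. The second and main contribution is a lower bound of the same order in $t$ and $L$, for every fixed $n\ge2$, $t\ge4$ and large $L$, when the worst case includes the starting data. For the zero starting point used in [1], fixed $n\ge5$ and large $t$, the lower bound loses at most a factor of order $t^3$.

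The lower bounds have two ingredients. One is a chain in which each feature raises a small number to a power close to $t$. Repeated squaring is a classical source of extreme numbers in convex programming, going back to Khachiyan (see [11]). The higher power, which is needed to match the upper bound, comes from a partial fraction identity spread over the tasks. The other ingredient prevents superlinear convergence, which spectral steps can exhibit [3]. Slow orbits are known for smooth quadratics [12, 13]. We adapt the balanced orbit on two eigenvalues (see [13]) to the nonsmooth problem.

Section 2 recalls the algorithm and examines its line search. Section 3 proves the upper bounds, including one for noisy responses. Section 4 constructs the slow examples, and Section 5 concludes.

## 2 Algorithm

### 2.1 Notations and preliminaries

The $i$-th row of $X$ is $X_{i,:}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of an $n\times t$ matrix, and the operator norm of a linear map. Dividing the responses by $\mu$ only rescales the solution, so we take $\mu=1$.

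The problem depends only on the *Gram data* $H_j=A_j^\top A_j$ and $c_j=A_j^\top b_j$. Any rational Gram data with $H_j\succ0$ come from rational $A_j$ and $b_j$, by an $LDL^\top$ factorization and the four-square theorem. Let $F$ be the smooth part of $\Phi$, and put

$$C=[c_1,\dots,c_t],\qquad \mathcal HX=[H_1x_1,\dots,H_tx_t],\qquad U(X)=-\nabla F(X)=C-\mathcal HX.$$

Let $P_\theta$ be the nonexpansive map that multiplies each row $N_{i,:}$ of a matrix by its *shrinkage factor* $\max\{1-\theta/\|N_{i,:}\|,0\}$. For every $\Lambda>0$, the solution $X^*$ is characterized by

$$X^*=P_{1/\Lambda}(X^*+U^*/\Lambda),\qquad U^*=U(X^*).\tag{2}$$

Equivalently, $\|U^*_{i,:}\|\le1$ and $X^*_{i,:}=\|X^*_{i,:}\|\,U^*_{i,:}$ for every $i$. The *margin* of the problem is

$$\sigma=\min_i\sigma_i,\qquad \sigma_i=\|X^*_{i,:}\|+1-\|U^*_{i,:}\|.$$

The problem is *nondegenerate* if $\sigma>0$. It is an *$L$-bit problem* if every entry of the Gram data is a fraction whose numerator and denominator are at most $2^L$ in absolute value, where $L\ge1$.

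### 2.2 Algorithm

We state the method of [1] with trial stepsize one.

**Algorithm 1 (NSGL21)**

**Step 0.** Take $X_0$, $\Lambda_0>0$, $\rho,\delta\in(0,1)$, a memory $\tilde m$, and safeguards $0<\Lambda_{(\min)}<\Lambda_{(\max)}$. Put $k=0$.

**Step 1.** Form $M_k=P_{1/\Lambda_k}(X_k+U(X_k)/\Lambda_k)$ and $D_k=M_k-X_k$. Stop if $D_k=0$.

**Step 2.** With $\Delta_k=\langle\nabla F(X_k),D_k\rangle+\|M_k\|_{2,1}-\|X_k\|_{2,1}$, let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Phi(X_k+\alpha D_k)\le\max_{0\le i\le m(k)}\Phi(X_{k-i})+\delta\alpha\Delta_k.\tag{3}$$

Here $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,\tilde m\}$.

**Step 3.** Put $S_k=\alpha_kD_k$ and $X_{k+1}=X_k+S_k$. Let $\Lambda_{k+1}$ be the projection of $\langle S_k,\mathcal HS_k\rangle/\|S_k\|^2$ onto $[\Lambda_{(\min)},\Lambda_{(\max)}]$. Increase $k$ and return to Step 1.

All computations are exact. If the algorithm stops, then $X_k=X^*$ and we continue the sequence as a constant. The *selection time* $T$ is the least index such that $X_k$ and $X^*$ have the same set of nonzero rows for all $k\ge T$.

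The following assumption holds throughout.

**Assumption 1.** We have $\delta<1/2$. For a fixed $\kappa\ge2$, the interval $[1/\kappa,\kappa]$ lies in $[\Lambda_{(\min)},\Lambda_{(\max)}]$ and contains $\Lambda_0$ and the eigenvalues of every $H_j$.

Thus the safeguards never act, and $\Lambda_{k+1}=\langle D_k,\mathcal HD_k\rangle/\|D_k\|^2$ whatever the value of $\alpha_k$. The letter $K$ denotes constants that depend only on $\kappa,\delta,\rho$ and $\tilde m$.

**Lemma 1.** A stepsize $\alpha\in(0,1]$ satisfies Eq (3) whenever $\alpha\Lambda_{k+1}\le2(1-\delta)\Lambda_k$. Consequently $\alpha_k\ge\rho/\kappa^2$, and any $J$ consecutive iterations include a unit step, where $J=\lfloor2\log\kappa/\log(2-2\delta)\rfloor+1$.

**Proof.** The direction $D_k$ minimizes the $\Lambda_k$-strongly convex function

$$Q_k(D)=\langle\nabla F(X_k),D\rangle+\tfrac{\Lambda_k}2\|D\|^2+\|X_k+D\|_{2,1}-\|X_k\|_{2,1}.$$

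Comparison with $D=0$ gives $\Delta_k\le-\Lambda_k\|D_k\|^2$, as in [14]. By convexity of the norm,

$$\Phi(X_k+\alpha D_k)-\Phi(X_k)\le\alpha\Delta_k+\tfrac{\alpha^2}2\Lambda_{k+1}\|D_k\|^2\le\alpha\Delta_k\Big(1-\frac{\alpha\Lambda_{k+1}}{2\Lambda_k}\Big).\tag{4}$$

This proves the first claim, and shows that every $\alpha\le\kappa^{-2}$ is accepted. A rejected unit step forces $\Lambda_{k+1}>(2-2\delta)\Lambda_k$. This cannot happen $J$ times in succession inside $[1/\kappa,\kappa]$. ♯

## 3 Convergence analysis

We first bound $T$ in terms of the margin, and then bound the margin in terms of the data. The next proof combines Lemma 1 with arguments of the kind used in [8, 15]. Write $\Gamma_k=\Phi(X_k)-\Phi(X^*)$ and $\log_+=\max\{\log,0\}$.

**Lemma 2.** If $\sigma>0$, then $T\le K\big(1+\log_+(\Gamma_0/\sigma^2)\big)$.

**Proof.** Let $E=X^*-X_k$ and $\theta=\kappa^{-2}$. Strong convexity of $F$ gives

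$$\Delta_k\le Q_k(D_k)\le Q_k(\theta E)\le-\theta\Gamma_k-\frac{\theta}{2\kappa}\|E\|^2+\frac{\kappa\theta^2}2\|E\|^2=-\theta\Gamma_k.$$

Together with Eq (4), this yields $\Gamma_{k+1}\le\Gamma_k+\kappa^2|\Delta_k|/2\le2\kappa^2|\Delta_k|$. By Eq (3) and Lemma 1,

$$\Gamma_{k+1}\le\beta\max_{0\le i\le m(k)}\Gamma_{k-i},\qquad\beta=\Big(1+\frac{\delta\rho}{2\kappa^4}\Big)^{-1}.$$

Induction gives $\Gamma_k\le\beta^{k/(\tilde m+1)}\Gamma_0$. Since $\|X_k-X^*\|^2\le2\kappa\Gamma_k$, we have $\|X_k-X^*\|<\sigma/\kappa$ for all $k\ge k_0$, with $k_0$ of the stated size.

For these $k$, the nonzero rows of $X^*$ are nonzero in $X_k$. If $X^*_{i,:}=0$, then

$$\|(\Lambda_kX_k+U(X_k))_{i,:}\|\le\|U^*_{i,:}\|+\|(\Lambda_kI-\mathcal H)(X_k-X^*)\|\le1.$$

Hence $(M_k)_{i,:}=0$ and $(X_{k+1})_{i,:}=(1-\alpha_k)(X_k)_{i,:}$. Lemma 1 now gives $T\le k_0+J$. ♯

For an integer polynomial $f$, let $\operatorname{len}(f)$ be the logarithm of the sum of the absolute values of its coefficients. Let $\operatorname{MV}$ denote mixed volume, normalized to be one on copies of the standard simplex. We use the following case of [10, Theorem 1.3], obtained from the monomial map $x\mapsto(1:x_l)$.

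**Height inequality.** Let $f_1,\dots,f_N\in\mathbb Z[x_1,\dots,x_N]$ have Newton polytopes $\Pi_1,\dots,\Pi_N$, and let $\Pi_0$ be the unit segment on the $l$-th axis. The $l$-th coordinates of the isolated common zeros in $(\mathbb C\setminus\{0\})^N$ are roots of a nonzero integer polynomial $f$ with

$$\operatorname{len}(f)\le\operatorname{MV}(\Pi_1,\dots,\Pi_N)\log2+\sum_{k=1}^N\operatorname{MV}(\Pi_0,\dots,\Pi_{k-1},\Pi_{k+1},\dots,\Pi_N)\operatorname{len}(f_k).\tag{5}$$

**Lemma 3.** A nondegenerate $L$-bit problem satisfies $\log(1/\sigma)\le Kn^3(2t)^nL$. If $t=1$, then $\log(1/\sigma)\le Kn^2L$.

**Proof.** Let $\mathcal S$ be the set of nonzero rows of $X^*$. Take unknowns $U=[u_1,\dots,u_t]$ and $y\in\mathbb R^n$. Let $W$ be diagonal, with $W_{ii}=y_i$ for $i\in\mathcal S$ and $W_{ii}=0$ otherwise. Consider the system

$$H_j^{-1}(u_j-c_j)+Wu_j=0\quad(1\le j\le t),$$

$$\sum_jU_{ij}^2=1\quad(i\in\mathcal S),\qquad\sum_jU_{ij}^2+y_i=1\quad(i\notin\mathcal S).\tag{6}$$

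It is solved by $U^*$, with $y_i^*=\|X^*_{i,:}\|$ on $\mathcal S$ and $y_i^*=1-\|U^*_{i,:}\|^2$ elsewhere. Note that $0<y_i^*\le2\sigma_i$.

This zero is isolated. Indeed, a real vector $(\dot U,\dot y)$ in the kernel of the Jacobian satisfies

$$(H_j^{-1}+W)\dot u_j+\dot Wu_j^*=0,\qquad\langle U^*_{i,:},\dot U_{i,:}\rangle=0\quad(i\in\mathcal S).$$

Multiplying by $\dot u_j^\top$ and summing gives $\sum_j\dot u_j^\top(H_j^{-1}+W)\dot u_j=0$. So $\dot U=0$, and then $\dot y=0$. We use $U_{ij}+2$ as variables in place of $U_{ij}$, so that no coordinate of the zero vanishes.

Clearing denominators row by row in $H_jx_j=c_j-u_j$ gives integer coefficients of size at most $2^{(n+1)L}$. By Cramer's rule, each of the $n(t+1)$ equations in Eq (6) can therefore be written as an integer polynomial of length $O(n^2L)$.

Let $\Sigma$ be the standard simplex in the $nt$ directions of $U$, and let $I_i$ be the unit segment in the direction of $y_i$. The Newton polytopes of the $t+1$ equations belonging to row $i$ are contained in

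- $t$ copies of $\Sigma+I_i$ and one copy of $2\Sigma$, if $i\in\mathcal S$;
- $t$ copies of $\Sigma$ and one copy of $2\Sigma+I_i$, if $i\notin\mathcal S$.

Mixed volume is monotone, and for these larger polytopes it is a multihomogeneous Bézout number. Namely, it is the coefficient of $\omega_1\cdots\omega_n$ in a product to which row $i$ contributes $2(1+\omega_i)^t$ or $2+\omega_i$. The first mixed volume in Eq (5) is thus at most $(2t)^n$. The same count occurs in the multivariate eigenvalue problem [16].

Take $\Pi_0=I_l$. In each remaining mixed volume, one linear factor is deleted and the factor $\omega_l$ is inserted. Row $l$ then contributes at most $2$, and every other row at most $2t$. Hence $y_l^*$ is a root of a nonzero integer polynomial $f$ with

$$\operatorname{len}(f)\le(2t)^n\log2+2n(t+1)(2t)^{n-1}\,O(n^2L)=O(n^3(2t)^nL).$$

A nonzero root of $f$ has modulus at least $e^{-\operatorname{len}(f)}$, which proves the first claim.

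If $t=1$, then $U_i^*=\pm1$ on $\mathcal S$, so the nonzero entries of $X^*$ solve a linear system. By Cramer's rule, each $\sigma_i$ is a positive fraction with denominator at most $2^{O(n^2L)}$. ♯

**Theorem 1.** Under Assumption 1, every nondegenerate $L$-bit problem and every starting point with $\|X_0\|\le2$ satisfy

$$T\le Kn^3(2t)^nL.$$

For $t=1$, they satisfy $T\le Kn^2L$.

**Proof.** We have $\Gamma_0\le2\kappa+2\|C\|+2\sqrt n+\kappa\|C\|^2/2$ and $\|C\|\le2^L\sqrt{nt}$. Apply Lemmas 2 and 3. ♯

The responses in the experiments of [1] contain Gaussian noise. In that situation a much smaller bound holds.

**Theorem 2.** Fix designs satisfying Assumption 1. Let the stacked response $b$ be a fixed vector plus independent $N(0,\tau^2)$ errors, with $\tau>0$, and let $X_0=0$. For $0<\beta<1$, with probability at least $1-\beta$,

$$T\le K\Big(1+\log_+\frac{n\|b\|}{\beta\tau}\Big).$$

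**Proof.** Fix $i$. Let $X'$ be the minimizer with row $i$ constrained to be zero, and let $V=U(X')_{i,:}$. If $\|V\|\le1$, then $X^*=X'$ and $\sigma_i=1-\|V\|$. Otherwise put $E=X^*-X'$. Monotonicity of the subdifferential in the other rows gives

$$\|V-U^*_{i,:}\|^2\le\|\mathcal HE\|^2\le\kappa\langle E,\mathcal HE\rangle\le\kappa\langle X^*_{i,:},V-U^*_{i,:}\rangle.$$

In both cases, $\kappa\sigma_i\ge\big|\|V\|-1\big|$.

The covariance of $c_j$ is $\tau^2H_j\succeq(\tau^2/\kappa)I$. So $C$ is distributed as $C'+\Xi$, where $\Xi$ is independent of $C'$ and has independent $N(0,\tau^2/\kappa)$ entries. The matrix $X'$ does not depend on $\Xi_{i,:}$. Conditionally on everything except $\Xi_{i,:}$, the variable $\sqrt\kappa\|V\|/\tau$ therefore has a noncentral chi distribution, which is a mixture of central ones.

To the right of its mode, the logarithm of a central chi density has second derivative at least $-2$. Integrating from the mode shows that the density is at most $2/\sqrt\pi$. It follows that $\Pr(\sigma\le s)\le3n\kappa^{3/2}s/\tau$. Now use Lemma 2 with $\Gamma_0\le\|b\|^2/2$. ♯

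## 4 Worst-case examples

Each example consists of a *chain*, whose last feature is selected by an extremely small margin, and a *clock*, whose slowly decaying error keeps that feature at zero. Throughout this section, $\eta=10^{-4}$ and $\varepsilon=2^{-\ell}$ with an integer $\ell\ge2$.

### 4.1 A rational identity

**Lemma 4.** Let $q\ge1$, $g_j=\eta j/(2q)$ and $\gamma_j=g_j^2$ for $1\le j\le q$. There are rationals $a_j$, $e_j$, $d_j\ne0$ and $r\in[1/2,1]$, of bit length polynomial in $q$, such that

$$\sum_jd_j^2=r^2,\qquad\sum_ja_j^2+r^2=1,\qquad|e_j|\le\eta g_j|d_j|/2,$$

and, for $0<z\le1$,

$$\sum_{j=1}^q\Big(a_j+\frac{e_jz}{1-\gamma_jz}\Big)^2+r^2=1+\psi(z)\quad\text{with}\quad0<\psi(z)\le\frac{z^{2q}}2.\tag{7}$$

**Proof.** Put $\hat e_j=\prod_{l\ne j}(\gamma_j-\gamma_l)^{-1}$ and $\hat a_j=-\hat e_j\sum_{l\ne j}(\gamma_j-\gamma_l)^{-1}$. Partial fractions give

$$\prod_j\frac1{(v-\gamma_j)^2}=\sum_j\Big[\frac{\hat e_j^2}{(v-\gamma_j)^2}+\frac{2\hat a_j\hat e_j}{v-\gamma_j}\Big].$$

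Let $\hat S=\sum_j\hat a_j^2$. For a rational $\theta>0$, set

$$s=\frac{2\theta}{1+\hat S\theta^2},\qquad r=\frac{1-\hat S\theta^2}{1+\hat S\theta^2},\qquad a_j=s\hat a_j,\qquad e_j=s\hat e_j,\qquad d=\frac{r\,(4,\dots,4,5-4q)}{4q-3}.$$

The two sums of squares are as claimed. Substituting $v=1/z$ gives the identity in Eq (7), with

$$\psi(z)=s^2z^{2q}\prod_j(1-\gamma_jz)^{-2}.$$

As $\theta\to0$, we have $s\to0$ and $r\to1$, so all the inequalities hold for small $\theta$. The numbers $\hat a_j$, $\hat e_j$ and $\hat S$ have polynomial bit length, so $\theta=2^{-q^{O(1)}}$, with a sufficiently small constant factor, is enough. ♯

### 4.2 Three families of problems

We write $\mathcal H=I-\mathcal G$ and specify, task by task, the entries of $C$ and of the symmetric matrices $G=I-H_j$. Entries that are not mentioned are zero. Additional features or tasks with zero entries in $C$ and $G$ remain zero along our runs and preserve nondegeneracy. We may therefore pad any example, and we ignore the padding below.

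**The chain.** Take rows $1,\dots,p$, called *relays*. Take blocks $B_1,\dots,B_p$ of $q$ tasks each, with $B_i\cap B_{i+1}=\emptyset$, and a task $j_0\notin B_p$. Within a block, the tasks are numbered $j=1,\dots,q$. The relay rows of $C$ are as follows.

- Relay $1$ has the entries $a_j+e_j\varepsilon/(1-\gamma_j\varepsilon)$ on $B_1$.
- Each relay $i\ge2$ has the entries $a_j$ on $B_i$.
- Each relay $i<p$ has the entries $d_j$ on $B_{i+1}$, and relay $p$ has the entry $r$ in task $j_0$.

For $i<p$, relays $i$ and $i+1$ are joined by a *link*. In the $j$-th task of $B_{i+1}$, it has one of two forms:

$$\text{direct:}\quad G(i,i)=\gamma_j,\qquad G(i,i+1)=e_j/d_j;$$

$$\text{through a hub }h:\quad G(i,h)=g_j,\qquad G(h,i+1)=e_j/(g_jd_j).$$

A *hub* is an extra row whose only entry in $C$ is $2$, in a task outside all blocks. Links through the same hub use disjoint blocks. In each task, the links then occupy disjoint sets of rows. Hence the part $\mathcal G'$ of $\mathcal G$ formed by the links satisfies $\|\mathcal G'\|\le\eta$.

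**Family A (two tasks).** Use direct links with $q=1$ and alternating blocks. In place of the constants of Lemma 4, take $\gamma_1=a_1=0$, $d_1=r=1$ and $e_1=\eta$. Then Eq (7) holds with $\psi(z)=\eta^2z^2$, and still $\|\mathcal G'\|\le\eta$.

Add two clock rows $\mathsf a$ and $\mathsf b$. In task $j_0$, put

$$C(\mathsf a)=\tfrac{31}{16},\qquad C(\mathsf b)=1,\qquad G(\mathsf a,\mathsf b)=\tfrac14,\qquad G(\mathsf a,p)=\tfrac18,\tag{8}$$

and lower the entry of relay $p$ from $r$ to $r-1/8$. When relay $p$ is held at zero, the optimal clock entries are $1$ and $1/4$.

**Family B (many tasks).** Use $m\ge2$ disjoint blocks cyclically. Route all links through hubs, each serving at most $m$ consecutive links. One further task $j_0$ carries the entries $2$ of the hubs and the same clock as in Family A. This requires $mq+1$ tasks and $p+\lceil(p-1)/m\rceil+2$ rows.

**Family C (no auxiliary rows).** Use $p=n\ge2$ relays, two alternating blocks and direct links. We modify the first relay so that its norm will be close to one. Double its entries on $B_1$. In the $j$-th task of $B_2$, replace the previous data by

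$$C(1)=\frac{4d_j}{2+\gamma_j},\quad G(1,1)=\frac{2\gamma_j}{2+\gamma_j},\quad G(1,2)=\frac{e_j}{d_j(2+\gamma_j)},\quad C(2)=a_j-\frac{e_j}{2+\gamma_j}.\tag{9}$$

The clock lies inside relay $1$, in two further tasks named $+$ and $-$, and $j_0$ is the task $+$. Put $G(1,1)=\pm1/4$ in task $\pm$, and $G(1,n)=-\eta$ in task $+$. This requires $2q+2$ tasks.

In all three families $\|\mathcal G\|\le1/2$, so the eigenvalues of the $H_j$ lie in $[1/2,2]$. In Families A and B, every $H_j$ has unit diagonal, which means that the columns of the designs are normalized. The bit length is at most $\ell+t^{O(1)}$, independently of $n$. With $\ell=\lceil L/2\rceil$, these are therefore $L$-bit problems once $L$ exceeds a polynomial in $t$.

Let $X^{(i)}$ be the minimizer of $\Phi$ with relays $i+1,\dots,p$ constrained to be zero, and put $\hat X=X^{(p-1)}$.

**Lemma 5.** In each family, all rows of $X^*$ are nonzero, so the problem is nondegenerate. The row $U(\hat X)_{p,:}$ has the entry $r$ in task $j_0$, and

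$$\|U(\hat X)_{p,:}\|^2=1+\psi_*,\qquad0<\sigma\le\psi_*\le2^{-\ell(2q)^p}.$$

In Family C, moreover, $0.9\le\|\hat X_{1,:}\|\le\|\hat X\|\le1.2$.

**Proof.** On its unconstrained rows, $X^{(i)}$ satisfies $X=P_1(C+\mathcal GX)$. On its zero rows, $U(X)=C+\mathcal GX$. For $i<p$, the clock entries of $X^{(i)}$ are $1$ and $1/4$ in Families A and B, and they are zero in Family C. So $U(X^{(i)})$ has the entry $r$ in position $(p,j_0)$. Hubs are always nonzero because of their uncoupled entry $2$.

We prove by induction that there are numbers $0<z_i\le\varepsilon^{(2q)^i}$ with

$$\|U(X^{(i)})_{i+1,:}\|^2=1+\psi(z_i),\qquad\|U(X^{(i)})_{l,:}\|=1\quad(i+2\le l\le p),\tag{10}$$

and with $z_i\le\|X^{(i)}_{i,:}\|$ when $i\ge1$. In Families A and B, the induction starts at $i=0$ with $z_0=\varepsilon$.

In Family C it starts at $i=1$. Write the shrinkage factor of relay $1$ as $1/2+z$. By Eq (9), its entries on $B_2$ are $2d_j/(1-\gamma_jz)$ before shrinkage, and

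$$d_j+\frac{d_j(2+\gamma_j)z}{1-\gamma_jz}$$

after shrinkage. The factor is consistent with the norm of the row exactly when

$$(1-2z)^2\Big(1-r^2+\psi(\varepsilon)+\sum_j\frac{d_j^2}{(1-\gamma_jz)^2}\Big)=1.$$

The left side exceeds one at $z=0$. At $z=\psi(\varepsilon)$, it is at most $(1-2z)^2(1+z)/(1-z)^2<1$. Thus there is a root $z_1\in(0,\psi(\varepsilon))$, and it describes $X^{(1)}$ by uniqueness. The entries of $U(X^{(1)})_{2,:}$ on $B_2$ are $a_j+e_jz_1/(1-\gamma_jz_1)$, which gives Eq (10). Also

$$\|X^{(1)}\|=\frac{1+2z_1}{1-2z_1}\in[1,17/15].$$

Now suppose that Eq (10) holds at $i$. Then $\Phi$ has a subgradient at $X^{(i)}$ of norm $\sqrt{1+\psi(z_i)}-1\le\psi(z_i)/2$. Strong convexity with modulus $1/2$ gives

$$\|X^{(l)}-X^{(i)}\|\le\psi(z_i)\qquad(i<l\le p).\tag{11}$$

Relay $i+1$ is nonzero in $X^{(i+1)}$. Otherwise $X^{(i+1)}=X^{(i)}$, which violates optimality in that row. Its shrinkage factor $\phi$ therefore satisfies

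$$0<\phi\le\|X^{(i+1)}_{i+1,:}\|\le\psi(z_i).$$

If $i+1<p$, let $x$ be the entry of this relay in the $j$-th task of $B_{i+2}$. For a direct link, $x=\phi(d_j+\gamma_jx)$, so

$$x=\frac{d_jz}{1-\gamma_jz}\qquad\text{with }z=\phi.$$

For a link through a hub with shrinkage factor $\phi_h$, we have $x=\phi(d_j+g_jx_h)$ and $x_h=\phi_hg_jx$, so

$$x_h=\frac{g_jd_jz}{1-\gamma_jz}\qquad\text{with }z=\phi\phi_h.$$

In both cases $z$ does not depend on $j$, and the next relay has the entries $a_j+e_jz/(1-\gamma_jz)$ in $U(X^{(i+1)})$. All entries of $X^{(i+1)}$ in later links vanish. By Eq (7), this proves Eq (10) with $z_{i+1}=z\le\psi(z_i)\le z_i^{2q}$.

Since $\psi(z_i)<z_i$, Eq (11) shows that every relay is nonzero in $X^*=X^{(p)}$. The clock rows are nonzero because $\|X^*-\hat X\|\le1/32$. The remaining claims follow from Eqs (10) and (11), with $\psi_*=\psi(z_{p-1})$. ♯

The clock acts through the following consequence. Let $V$ be obtained from $U(\hat X)_{p,:}$ by lowering the entry in task $j_0$ by $\theta\in[0,1/2]$. Since $r\ge1/2$,

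$$\|V\|\le\sqrt{1+\psi_*-\theta/2}\le1+\psi_*/2-\theta/4.\tag{12}$$

The *frozen iteration* is Algorithm 1 with unit steps and with relay $p$ held at zero. NSGL21 coincides with it as long as the unit steps pass Eq (3) and $\|U(X_k)_{p,:}\|\le1$. During that time, a feature of the solution is missing from the iterates.

### 4.3 Starting from zero

**Theorem 3.** Let the parameters satisfy Assumption 1, with $X_0=0$ and $\Lambda_0=1$. There is a polynomial $L_0$ such that, for $L\ge L_0(t)$, each of the following bounds holds for some nondegenerate $L$-bit problem with normalized columns.

(a) If $t\ge2$ and $n\ge3$, then $T\ge2^nL/20$.

(b) If $m,p\ge2$, $t>m$ and $n\ge p+\lceil(p-1)/m\rceil+2$, then $T\ge(2\lfloor(t-1)/m\rfloor)^pL/5$.

(c) If $n\ge5$ and $t\ge n-2$, then $T\ge(t/n)^{n-3}L/5$.

**Proof.** Consider the frozen iteration in Family A or B, and divide the unfrozen rows into two sides. In Family A, the first side consists of the odd relays and $\mathsf a$. In Family B, it consists of the relays and $\mathsf a$. Every nonzero entry of $G$ between unfrozen rows joins opposite sides.

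We claim that $\Lambda_k=1$ for all $k$. The step $S_0$ is supported on the first side, apart from hub entries that $\mathcal G$ annihilates. Hence $\langle S_0,\mathcal GS_0\rangle=0$ and $\Lambda_1=1$. While the coefficients equal one, we have on the unfrozen rows

$$S_{k+1}=P_1(C+\mathcal GX_{k+1})-P_1(C+\mathcal GX_k).$$

So $S_{k+1}$ vanishes on every row where $\mathcal GS_k$ vanishes. The steps therefore alternate between the two sides, and $\langle S_k,\mathcal GS_k\rangle=0$ for all $k$. This proves the claim. By Lemma 1, the unit steps are accepted.

By Eq (8), the entry of clock row $\mathsf a$ in $X_k$ is $1-16^{-\lceil k/2\rceil}$. Its error lowers entry $(p,j_0)$ of $U(X_k)$ by an amount between $4^{-k-1}/8$ and $1/8$.

The chain converges faster. Since $\mathcal G'X^{(0)}=0$, Eq (11) gives $\|\mathcal G'\hat X\|\le\eta$. Nonexpansiveness of $P_1$ then gives $\|\mathcal G'(X_k-\hat X)\|\le\eta^{k+1}$. By Eq (12),

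$$\|U(X_k)_{p,:}\|\le1+\frac{\psi_*}2-\frac{4^{-k-1}}{32}+\eta^{k+1}\le1+\frac{\psi_*-2^{-2k-7}}2.$$

Thus NSGL21 has relay $p$ equal to zero in $X_{k+1}$ whenever $2k+7\le\ell(2q)^p$. By Lemma 5,

$$T\ge\tfrac12\ell(2q)^p-2.\tag{13}$$

For $\ell=\lceil L/2\rceil$ and $L\ge20$, this is at least $(2q)^pL/5$. Part (a) is Family A with $p=n-2$. Part (b) is Family B with $q=\lfloor(t-1)/m\rfloor$. Part (c) follows from (b) with $m=p=n-3$, since then $2q\ge(t-1)/(n-3)\ge t/n$. ♯

**Remark 1.** Take Family A with $\ell=2$ and $n=25$, the largest dimension in Table 1 of [1]. There are two tasks, and all numerators and denominators in the Gram data are at most $40000$. Yet Eq (13) gives $T>8\times10^6$. Since $\Lambda_k=\alpha_k=1$ in the proof, Theorem 3 also holds for the proximal gradient method with stepsize one.

### 4.4 The exact order

The clock and the hub in Theorem 3(c) occupy three rows, which costs a factor of order $t^3$. Family C avoids this loss. Its spectral coefficients are no longer constant, and we control them through the starting data.

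**Theorem 4.** Let the parameters satisfy Assumption 1, and let $n\ge2$ and $t\ge4$. There is a polynomial $L_0$, depending only on $\delta$, with the following property. For every $L\ge L_0(t)$, there are a nondegenerate $L$-bit problem and real starting data with $\|X_0\|\le2$ and $|\Lambda_0-1|\le10^{-4}$ for which

$$T\ge(t-3)^nL/20.$$

Consequently, for fixed $n\ge2$ and this range of $t$ and $L$, the worst selection time over the problems and starting data of Theorem 1 is $\Theta(t^nL)$. The largest value of $\log(1/\sigma)$ has the same order.

**Proof.** Take Family C with $q=\lfloor t/2\rfloor-1$, so that $2q\ge t-3$, and consider the frozen iteration. Let $y_k=(y_k^+,y_k^-)$ be the two clock entries of $X_k$. Let $Z_k$ be $X_k$ with these entries set to zero, and put $E_k=\|Z_k-\hat X\|$. With $w=\|\hat X_{1,:}\|$ and $\nu=1+1/w$, define $v_k=(\xi_k,\lambda_k)^\top$ by

$$\xi_k=\log\left|\frac{(\nu-\frac14)y_k^+}{(\nu+\frac14)y_k^-}\right|,\qquad\Lambda_k=1+\tfrac14\tanh\lambda_k.$$

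We use the following norm and matrix:

$$|v|_*=(\xi^2+\xi\lambda+2\lambda^2)^{1/2},\qquad R=\begin{pmatrix}1&2\\-1&0\end{pmatrix}.$$

Direct calculation gives $|Rv|_*=\sqrt2\,|v|_*$.

Let $\mathbb D=\{v:|v|_*\le\varrho\}$. Choose $\varrho>0$, depending only on $\delta$, so that on $\mathbb D$ we have $|\xi|\le1/2$ and $|\Lambda-1|\le\eta$, and any two values of $\Lambda$ have ratio at most $2(1-\delta)$.

We start from $Z_0=\hat X$, $y_0^+=\bar y$ and $y_0^->0$. Here $\bar y>0$ is a small constant depending only on $\varrho$. Each $v_0\in\mathbb D$ then determines $y_0^-$ and $\Lambda_0$, and $\|X_0\|\le2$. All constants in the $O$-terms below are absolute.

*Estimates while $v_0,\dots,v_k\in\mathbb D$.* We show inductively that $y_k^+>0$, $\|y_k\|\le2\bar y$ and $E_k\le800\|y_k\|^2$.

At $\hat X$, the first row before shrinkage has norm $w+1/\Lambda_k$. The clock entries are orthogonal to that row. Hence the shrinkage factor of relay $1$ at $X_k$ is

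$$\phi_k=\frac{\Lambda_kw}{\Lambda_kw+1}+O(\|y_k\|^2)\in\big[\tfrac14,\tfrac34\big],$$

and the clock obeys

$$y^\pm_{k+1}=\phi_k\,\frac{\Lambda_k-1\pm\frac14}{\Lambda_k}\,y_k^\pm.\tag{14}$$

Both multipliers have modulus in $[1/20,1/4]$, and the multiplier of $y^+$ is positive.

If the clock entries were absent, Eq (2) and nonexpansiveness would give

$$E_{k+1}\le\frac{|\Lambda_k-1|+\|\mathcal G'\|}{\Lambda_k}E_k\le3\eta E_k.$$

Let $N$ and $N'$ be the first row before shrinkage, with and without the clock entries. Then $\|N'\|\ge1$ and $\|N\|^2-\|N'\|^2\le\|y_k\|^2$. The clock therefore changes $Z_{k+1}$ by $(1-\|N'\|/\|N\|)/\Lambda_k\le\|y_k\|^2$ in norm. Thus

$$E_{k+1}\le3\eta E_k+\|y_k\|^2\le2\|y_k\|^2\le800\|y_{k+1}\|^2,$$

which completes the induction.

*The recurrence for $v_k$.* The factor $\phi_k$ cancels from the ratio of the two equations in Eq (14). So $\xi_{k+1}=\xi_k+2\lambda_k$ exactly. The clock entries of the step are

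$$y^\pm_{k+1}-y_k^\pm=-\Big(\frac{\nu\mp\frac14}{\Lambda_k+1/w}+O(\|y_k\|^2)\Big)y_k^\pm,$$

and the rest of the step has norm $O(\|y_k\|^2)$. Consequently

$$\Lambda_{k+1}-1=-\frac{\langle S_k,\mathcal GS_k\rangle}{\|S_k\|^2}=-\tfrac14\tanh\xi_k+O(\|y_k\|^2).$$

It follows that $\lambda_{k+1}=-\xi_k+O(\bar y^2)$. For small enough $\bar y$, we obtain

$$v_{k+1}=Rv_k+f_k(v_0),\qquad|f_k(v_0)|_*\le(\sqrt2-1)\varrho,\tag{15}$$

where only the second component of $f_k$ can be nonzero. This is a perturbation of the two-dimensional recurrence in [3].

*Choice of the starting data.* Let $\mathbb D_k$ be the set of $v_0$ for which $v_0,\dots,v_k\in\mathbb D$. By induction, $\mathbb D_k$ is closed and $f_k$ is continuous on it. Extend $f_k$ continuously to $\mathbb D$, with the same bound, by Tietze's theorem. The series

$$v\longmapsto-\sum_{i\ge0}R^{-i-1}f_i(v)$$

converges uniformly. It maps $\mathbb D$ into itself, because $\sum_{i\ge1}2^{-i/2}=1/(\sqrt2-1)$. By Brouwer's theorem it has a fixed point, which we take as $v_0$. Induction with Eq (15) gives

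$$v_k=-\sum_{i\ge k}R^{k-i-1}f_i(v_0)\in\mathbb D\qquad\text{for all }k.$$

The estimates above therefore hold for all $k$. By Lemma 1 and the choice of $\varrho$, the unit steps are accepted.

*The last feature.* The clock lowers entry $(n,+)$ of $U(X_k)$ by $\eta y_k^+$. The remaining change in that row has norm at most $\eta E_k$. Since $\|y_k\|\le2y_k^+$, we have $E_k\le y_k^+/8$ for small $\bar y$. By Eqs (12) and (14),

$$\|U(X_k)_{n,:}\|\le1+\frac{\psi_*}2-\frac{\eta\bar y}8\,20^{-k}.$$

So NSGL21 keeps relay $n$ at zero as long as $20^k\le\eta\bar y/(4\psi_*)$. By Lemma 5,

$$T\ge\tfrac15\ell(2q)^n-\log_{20}\frac4{\eta\bar y}.$$

With $\ell=\lceil L/2\rceil$ and $L\ge L_0(t)$, this is at least $(t-3)^nL/20$. The two statements on exact order follow from Theorem 1 and Lemmas 3 and 5, since $t-3\ge t/4$. ♯

## 5 Conclusions

Under Assumption 1, NSGL21 selects the correct features of every nondegenerate problem in finitely many iterations. For a fixed number $n\ge2$ of features, $t\ge4$ tasks and sufficiently long $L$-bit Gram data, the worst case over bounded starting data has order exactly $t^nL$. This happens although the objective values converge at a linear rate independent of $n$ and $t$. One task gives a polynomial selection time, and two tasks can give an exponential one, even with normalized designs and a zero start.

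The lower bounds concern exact identification in exact arithmetic, and the missing feature has a very small coefficient. They do not conflict with the short runs reported in [1], which use a fixed tolerance. By Theorem 2, noisy responses also make exact selection fast with high probability.

Two questions remain open. For fixed $t\ge2$ and growing $n$, our bounds place the base of the exponential between $\max\{2,t-3\}$ and $2t$. For the zero start and fixed $n\ge5$, they place the exponent of $t$ between $n-3$ and $n$.
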